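# Linear Classification of Out-of-sample Vertices in Latent Position Graphs: The Exact Rate at a Corner

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vertex classification by out-of-sample spectral embedding followed by a linear classifier. Tang, Park, and Priebe showed that, in a latent position graph with degrees of order $\Delta$, the embedding is accurate to about $\Delta^{-1/2}$ and the classification error can be brought arbitrarily close to the Bayes risk. We show that for linear classifiers the second conclusion does not hold at any polynomial rate, even for very simple labels. If the kernel is Gaussian and one class is a polygon in the plane, the best linear classifier has error
$$\exp\Bigl(-\Bigl(\frac{\pi^2}{\sqrt{14\,\zeta(3)}}+o(1)\Bigr)\sqrt{\log\Delta}\Bigr).$$
The lower bound holds for every positive analytic kernel, every embedding dimension, and every choice of in-sample vertices. A nonlinear classifier on the same embedding has error at most $\Delta^{-1/2+o(1)}$. We also determine which polygonal labels allow a polynomial rate. The constant comes from an extremal problem for polynomials in two variables, which we solve using amoebas of algebraic curves.

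## 1 Introduction

In statistical pattern recognition one predicts a label $Y\in\{-1,1\}$ from a feature vector $X$, and compares the error with the Bayes risk $L^*$. No rate of convergence to $L^*$ holds for all distributions (Devroye et al., 1996). A consistent procedure is therefore also judged by its rate on simple ones.

Suppose now that the feature vectors are hidden, and that they determine the edge probabilities of an observed graph (Hoff et al., 2002). A standard procedure embeds the vertices using the leading eigenvectors of the adjacency matrix and fits a linear classifier. For universal kernels this is universally consistent (Tang, Sussman, and Priebe, 2013).

Tang, Park, and Priebe (2013), henceforth TPP, studied a new vertex that is inserted into a fixed embedding of $n$ vertices. Let $\Delta$ be the order of the expected degree. They proved that, in fixed dimension, the new vertex lands within $O(\sqrt{\log n/\Delta})$ of its truncated feature map. They then used linear classifiers to show that the error can be made arbitrarily close to $L^*$, but gave no rate for this. They also asked whether a better choice of in-sample vertices, for instance by leverage scores, would help.

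Later work has concentrated on the embedding. Levin et al. (2018, 2021) proved limit theorems for out-of-sample extensions in random dot product graphs, and compared in-sample and out-of-sample classification in a block model. Yan and Levin (2023) gave minimax lower bounds for latent positions in finite rank. Tang and Cape (2025) obtained row-wise expansions for kernels of infinite rank. These results do not give the classification rate for a universal kernel.

The obstacle that we find goes back to Minsky and Papert (1969): an intersection of two halfspaces is hard to write as the sign of a polynomial. Beigel et al. (1995) built such polynomials from the rational functions of Newman (1964), and Klivans and Servedio (2008) used them for learning with a margin. For two majority functions, Sherstov (2013) proved that logarithmic degree is necessary, and Bun et al. (2019) proved a quasi-polynomial lower bound on sign-rank. Bun and Juvekar (2026) give essentially tight bounds on sign-rank and average margin for intersections of several halfspaces. A quasi-polynomial cost for intersections is thus a known phenomenon. As far as we know, these methods leave the constant in the exponent undetermined.

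In this paper we find the rate of linear out-of-sample classification for polygons, including the constant. The noise in the edges forces a linear classifier to have margin of order $\Delta^{-1/2}$ as a bounded analytic function of the latent position. We show that the largest margin with which such a function can classify a corner, outside a set of area $\epsilon$, is
$$\exp\Bigl(-\Bigl(\frac{7\zeta(3)}{\pi^4}+o(1)\Bigr)\log^2\frac1\epsilon\Bigr).$$

The paper is arranged as follows. The model is described in § 2. In § 3 we state the results and derive them from the margin theorem. Examples are in § 4 and open questions in § 5. The margin theorem is proved in the two appendices.

## 2 Framework

Let $\mathcal X=[-1,1]^2$, and let $F$ be a distribution on $\mathcal X$ whose density $\varphi$ is bounded above and away from zero. Let $\kappa:\mathcal X\times\mathcal X\to[0,1]$ be a symmetric kernel and let $X_1,\dots,X_n$ be i.i.d. from $F$. Put $\mathbf K=(\rho_n\kappa(X_i,X_j))_{i,j}$. Given the $X_i$, the adjacency matrix $\mathbf A$ is symmetric with zero diagonal, and its entries above the diagonal are independent Bernoulli variables with means $\mathbf K_{ij}$. We write $\Delta=n\rho_n$ and assume
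$$\Delta\ge\log n,\qquad \rho_n\le\bar\rho<1 .$$
The integral operator of $\kappa$ is $\mathcal K\omega(x)=\int\kappa(x,u)\omega(u)\,F(du)$.

We call $\kappa$ *positive analytic* if it is strictly positive on $\mathcal X\times\mathcal X$ and real analytic on a neighborhood of that set. The main example is the Gaussian kernel $\exp(-\|x-u\|^2)$. The other universal kernels listed by TPP (exponential, binomial, and inverse multiquadric) also qualify, once they are scaled to be finite and at most one on $\mathcal X\times\mathcal X$.

**Definition 1** (TPP). Let $\mathbf Z=\mathbf U_{\mathbf A}\mathbf S_{\mathbf A}^{1/2}$, where $\mathbf S_{\mathbf A}$ holds the $d$ largest eigenvalues of $\mathbf A$ and $\mathbf U_{\mathbf A}$ holds their eigenvectors. A new vertex at $x$ has an edge vector $\boldsymbol\xi$ with independent entries $\xi_i\sim\mathrm{Bernoulli}(\rho_n\kappa(x,X_i))$. Its *out-of-sample extension* is $T_n(x)=\mathbf Z^\dagger\boldsymbol\xi\in\mathbb R^d$, where $\mathbf Z^\dagger$ is the pseudo-inverse.

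We replace any negative entries of $\mathbf S_{\mathbf A}$ by zero, so that $T_n$ is defined for all $d\le n$.

Let $\mathcal D_n=(\mathbf A,X_1,\dots,X_n)$. The new vertex has an independent position $X\sim F$ and label $Y=y(X)$, for a fixed measurable $y:\mathcal X\to\{-1,1\}$. Thus $L^*=0$. With $\operatorname{sign}0=1$, define
$$L(\mathbf w,b)=\Pr[\operatorname{sign}(b+\mathbf w^T\boldsymbol\xi)\ne Y\mid\mathcal D_n],$$
$$L_{n,d}=\inf_{a\in\mathbb R^d,\;b\in\mathbb R}\Pr[\operatorname{sign}(b+\langle a,T_n(X)\rangle)\ne Y\mid\mathcal D_n].$$
Since $T_n$ is linear in $\boldsymbol\xi$, we have $L_{n,d}\ge\inf_{\mathbf w,b}L(\mathbf w,b)$ for every $d$.

We end with notation. The area of a planar set $E$ is $|E|$. For a polynomial $p$, $\|p\|_1$ is the sum of the absolute values of its coefficients; this norm is submultiplicative. The *quadrant label* $y_\wedge(x)$ equals $1$ if $x_1>0$ and $x_2>0$, and $-1$ otherwise. The letters $c,C$ denote positive constants that depend only on $F,\kappa,y,\bar\rho$ and may change from line to line. Finally, with $\zeta$ the Riemann zeta function,
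$$c_*=\frac{7\zeta(3)}{\pi^4},\qquad \gamma=\frac1{\sqrt{2c_*}}=\frac{\pi^2}{\sqrt{14\,\zeta(3)}}\approx2.406 .$$

## 3 Linear classification of out-of-sample vertices

We first describe the labels that we study.

**Definition 2.** A label $y$ is *polygonal* if it is constant on each of the cells into which finitely many lines cut $\mathcal X$. One of these lines *ends* at an interior point $z$ of $\mathcal X$ if, near $z$, the label changes sign across the line on one side of $z$ but not on the other. Following a small circle around $z$ shows that an even number $2k(z)$ of lines end at $z$. The *order* of $y$ is $k=\max_z k(z)$.

Half-planes and checkerboards have order $0$. The quadrant label has order $1$, and so does the label of any simple polygon in the interior of $\mathcal X$.

**Lemma 3.** *A polygonal label of order $k$ can be written, off its lines, as a finite product*
$$y=\pm\prod_i\operatorname{sign}(l_i)\prod_j y_\wedge(l_j',l_j''),\tag{1}$$
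*where $l_i,l_j',l_j''$ are nonconstant affine functions with $\|\cdot\|_1=1$. Each pair $l_j',l_j''$ has a unique common zero $z_j$, and no point occurs more than $k$ times among the $z_j$.*

*Proof.* At each point $z$, group the lines ending there into pairs $\{l'=0\},\{l''=0\}$. For the label $y_\wedge(l',l'')$ these two lines end at $z$, and there are no other endings. Endings add modulo two when labels are multiplied. The product of $y$ with all these factors therefore has no endings, so it changes sign across each line either everywhere or nowhere. Multiplying by $\operatorname{sign}(l_i)$ for each line of the first kind leaves a constant. ∎

### 3.1 Rates of convergence

Our first result is a deterministic lower bound.

**Theorem 4.** *Let $\kappa$ be positive analytic and let $y$ be polygonal of order $k\ge1$. For every $\eta>0$ there is a $\Delta_0$ such that, if $\Delta\ge\Delta_0$, then*
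$$L(\mathbf w,b)\ge\exp\bigl(-(\gamma+\eta)\sqrt{\log\Delta}\bigr)$$
*for all positions $X_1,\dots,X_n\in\mathcal X$, all $\mathbf w\in\mathbb R^n$, and all $b\in\mathbb R$.*

The bound covers every embedding dimension, every training loss, and every extension that is linear in $\boldsymbol\xi$. The positions and weights are arbitrary. Hence, for a fresh test vertex, the bound survives any selection of the in-sample vertices, by leverage scores or otherwise, even if their latent positions are revealed.

The next result gives upper bounds for the extension of Definition 1.

**Theorem 5.** *Let $\kappa$ be the Gaussian kernel, let $y$ be polygonal of order $k$, and let $\eta>0$. With probability tending to one, the following hold for all $d$ with $\log^2\Delta\le d\le n$.*

*(a) If $k\ge1$, then $L_{n,d}\le\exp\bigl(-(\gamma/\sqrt k-\eta)\sqrt{\log\Delta}\bigr)$.*

*(b) If $k=0$, then $L_{n,d}\le\Delta^{-c}$. For a half-plane, and for $y(x)=\operatorname{sign}(x_1x_2)$, we have $L_{n,d}\le C\Delta^{-1/2}\log^4\Delta$.*

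*(c) For every $k$, some Boolean function of at most $C$ linear classifiers of $T_n(X)$ has error at most $C\Delta^{-1/2}\log^3\Delta$.*

**Corollary 6.** *Let $\kappa$ be Gaussian and let $\log^2\Delta\le d_n\le n$. For a polygonal label, $L_{n,d_n}$ is polynomially small in $\Delta$ if and only if the order is $0$. For every label of order $1$,*
$$\frac{\log(1/L_{n,d_n})}{\sqrt{\log\Delta}}\longrightarrow\frac{\pi^2}{\sqrt{14\,\zeta(3)}}\quad\text{in probability.}$$

The limit does not depend on $F$, on the number of corners, or on their angles. Part (c) of Theorem 5 shows that the loss is caused by the linear classifier: the embedding itself supports a polynomial rate.

Both theorems rest on the following result. Let $\mathcal B$ be the set of real polynomials in two variables that are bounded in modulus by one on the unit bidisc $\{z\in\mathbb C^2:|z_1|,|z_2|\le1\}$. We say that $y$ has *odd parity* if, for some constant $J$,
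$$y(x_1,x_2)\,y(-x_1,x_2)\,y(x_1,-x_2)\,y(-x_1,-x_2)=-1$$
for all $x\in(0,1]^2$ with $|\log(x_1/x_2)|>J$. The quadrant label has odd parity.

**Theorem 7.** *(a) Let $y$ have odd parity and let $\eta>0$. For all large $\ell$ the following holds. If $f\in\mathcal B$ satisfies $yf\ge e^{-M}$ on $\mathcal X$ outside a set of area at most $e^{-\ell}$, then $M\ge(c_*-\eta)\ell^2$.*

*(b) For all large $\ell$ there are an integer $m\le C\ell\log\ell$ and a real polynomial $p_\ell$, of degree at most $m$ in each variable and with $\|p_\ell\|_1\le1$, such that*
$$y_\wedge(x)\,p_\ell(x)\ge e^{-C\ell\log\ell}\max\bigl\{e^{-c_*\ell^2},\,|x_1|^m,\,|x_2|^m\bigr\}$$
*for all $x\in\mathcal X$ with $|x_1x_2|\ge e^{-\ell}$.*

In (b), $p_\ell\in\mathcal B$ and the excluded set has area $O(\ell e^{-\ell})$, so the two parts match. They are proved in Appendices A and B.

### 3.2 Edge noise and the lower bound

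We first show that small error forces a margin. A normal approximation is not available, because the weights may have very different sizes. We separate the large weights from the rest, in the spirit of the critical index argument of Servedio (2007). Write $S_x=b+\mathbf w^T\boldsymbol\xi$ for the score of a vertex at $x$.

**Lemma 8.** *Let $\kappa\ge\kappa_0>0$ and $\Delta\ge1$. There is a $c>0$, depending only on $\kappa_0$ and $\bar\rho$, such that for any positions and any $(\mathbf w,b)$ one of the following holds.*

*(i) $\Pr[S_x=b]\ge c$ for all $x$.*

*(ii) There are $\sigma>0$ and $g=b'+\sum_i v_i\kappa(\cdot,X_i)$, with $\sum_i|v_i|\le\sigma\sqrt\Delta/c$, such that for all $x$,*
$$\Pr[S_x\ge g(x)+\sigma]\ge c,\qquad\Pr[S_x\le g(x)-\sigma]\ge c .$$

*Proof.* Write $\rho=\rho_n$ and order the weights so that $|w_1|\ge|w_2|\ge\cdots$. Let $m=\lceil1/\rho\rceil\le n$ and $\tau=|w_m|$. The event $E_0=\{\xi_1=\dots=\xi_m=0\}$ has probability at least $(1-\rho)^m\ge c_0:=(1-\bar\rho)^{2/\bar\rho}$. If $\tau=0$, this gives (i).

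Otherwise, decompose the score as
$$S_x=\sum_{i\le m}w_i\xi_i+g_0(x)+Z,\qquad g_0(x)=b+\rho\sum_{i>m}w_i\kappa(x,X_i).$$
Here $Z$ is centered and independent of $\xi_1,\dots,\xi_m$. With $V=\rho\sum_{i>m}w_i^2$,
$$\rho\sum_{i>m}|w_i|\le\sqrt{\Delta V},\qquad\kappa_0(1-\bar\rho)V\le\mathbb EZ^2\le V,\qquad\mathbb EZ^4\le3V^2+\tau^2V .$$

Suppose $V\ge\tau^2/32$. Then $\mathbb EZ^4\le35V^2$, and Hölder's inequality gives
$$\mathbb EZ_+=\mathbb EZ_-=\tfrac12\mathbb E|Z|\ge\tfrac12(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge2c_1\sqrt V$$
for some $c_1>0$. By the Paley–Zygmund inequality, each of the events $\pm Z\ge c_1\sqrt V$ has probability at least $c_1^2$. Intersecting with $E_0$ gives (ii) with $g=g_0$ and $\sigma=c_1\sqrt V$.

Suppose $V<\tau^2/32$. Then $|Z|\le\tau/4$ with probability at least $1/2$. At least half of $w_1,\dots,w_m$ share a sign $\varsigma$. Let $E_1$ be the event that exactly one of $\xi_1,\dots,\xi_m$ equals one, and that its weight has sign $\varsigma$. Then $\Pr[E_1]\ge(m/2)\rho\kappa_0c_0\ge\kappa_0c_0/2$. The sum $\varsigma\sum_{i\le m}w_i\xi_i$ is zero on $E_0$ and at least $\tau$ on $E_1$. So (ii) holds with $g=g_0+\varsigma\tau/2$ and $\sigma=\tau/4\ge\sqrt V$. ∎

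*Proof of Theorem 4.* Both classes have positive probability, so $L(\mathbf w,b)\ge c$ in case (i) of Lemma 8. In case (ii), a vertex at $x$ is misclassified with probability at least $c$ whenever $y(x)g(x)<\sigma$. Hence
$$F(yg<\sigma)\le C\,L(\mathbf w,b).\tag{2}$$
If $|b'|\ge\sum|v_i|$, then $g$ does not change sign, and again $L(\mathbf w,b)\ge c$. We may therefore assume $|b'|<\sum|v_i|$. By analyticity and compactness, $g$ then extends holomorphically to a fixed complex neighborhood of $\mathcal X$, on which $|g|\le C\sigma\sqrt\Delta$.

Choose two lines that end at a common point $z$. Let $\Lambda$ be an invertible affine map that sends $0$ to $z$ and the coordinate axes to these lines. Scale it so that $\Lambda\mathcal X$ lies in $\mathcal X$ and meets only those lines of $y$ that pass through $z$, and so that $\Lambda$ maps the bidisc of radius two into the complex neighborhood.

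The label $y\circ\Lambda$ has odd parity. Indeed, if $x_2/x_1$ is small, the two segments joining $(\pm x_1,-x_2)$ to $(\pm x_1,x_2)$ cross only the first axis, and the label changes on exactly one of them. The case of small $x_1/x_2$ is the same.

Divide $g\circ\Lambda$ by $2C\sigma\sqrt\Delta$ and take a Taylor polynomial of high enough degree. By (2), we obtain $f\in\mathcal B$ with $(y\circ\Lambda)f\ge c\Delta^{-1/2}$ outside a set of area at most $C\,L(\mathbf w,b)$.

If the claimed bound failed for arbitrarily large $\Delta$, Theorem 7(a) would apply with
$$\ell=(\gamma+\eta)\sqrt{\log\Delta}-O(1),\qquad M=\tfrac12\log\Delta+O(1).$$
It would give $\frac12\ge c_*(\gamma+\eta)^2$. This is false, since $c_*\gamma^2=\frac12$. ∎

### 3.3 Attaining the rate

In this subsection $\kappa$ is Gaussian. We first realize a polynomial, up to a positive factor, in the range of $\mathcal K$. We then show that functions in this range can be read linearly from $T_n$.

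**Lemma 9.** *Let $p$ have degree at most $m\ge1$ in each variable, with $\|p\|_1\le1$. There is a function $\omega$ with $|\omega|\le1$ such that $\mathcal K\omega=\varrho\,p$, where $\varrho\ge c\,(2m)^{-2m-2}$ on $\mathcal X$.*

*Proof.* Let $\chi(u)=(1-u_1^2)^m(1-u_2^2)^m$ and $\chi_p=p(-\partial_1/2,-\partial_2/2)\chi$. We have $\|\chi\|_1=4^m$, and each operator $\partial_i/2$ multiplies this norm by at most $m$. So $|\chi_p|\le(2m)^{2m}$ on $\mathcal X$. Integration by parts produces no boundary terms and gives
$$\int_{\mathcal X}e^{2\langle x,u\rangle}\chi_p(u)\,du=p(x)\int_{\mathcal X}e^{2\langle x,u\rangle}\chi(u)\,du .$$
Since $\chi$ is even, the last integral is at least $\int_{\mathcal X}\chi\ge m^{-2}$. Take $\omega(u)=c\,(2m)^{-2m}e^{\|u\|^2}\chi_p(u)/\varphi(u)$ with $c$ small. ∎

**Lemma 10.** *Let $\tau_n=\Delta^{-1/2}\log^3\Delta$, and let $\omega=\omega_n$ be nonrandom with $|\omega|\le1$. With probability tending to one, for every $d$ with $\log^2\Delta\le d\le n$ there is an $a\in\mathbb R^d$ such that*
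$$\sup_{x\in\mathcal X}\mathbb E\bigl[(\langle a,T_n(x)\rangle-\mathcal K\omega(x))^2\bigm|\mathcal D_n\bigr]\le C\tau_n^2 .$$

*Proof.* Let $r=\lceil\log\Delta\rceil$, and let $\mathcal V$ be the span of the functions $e^{-\|x\|^2}x_1^ix_2^j$ with $i+j<r$. For large $n$, $\dim\mathcal V\le\log^2\Delta$. Truncating the series of $e^{2\langle x,u\rangle}$ gives a kernel $\kappa_r$ with $\kappa_r(\cdot,u)\in\mathcal V$ and
$$|\kappa-\kappa_r|\le4^r/r!\le1/\Delta .\tag{3}$$

Write $\|\cdot\|_2$ for the norm of $L^2(F)$, and $\|\cdot\|_n$ for its empirical version on $X_1,\dots,X_n$. Expansion in Legendre polynomials gives $\|v\|_\infty\le Cr^2\|v\|_2$ for $v\in\mathcal V$. An orthonormal basis $(\phi_j)$ of $\mathcal V$ thus satisfies $\sum_j\phi_j^2\le Cr^4$. Its empirical Gram matrix has expected squared Frobenius distance at most $Cr^8/n\to0$ from the identity. So, with probability tending to one, $\|v\|_2\le2\|v\|_n$ on $\mathcal V$.

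On this event, (3) shows that every function $q=\int\kappa(\cdot,u)\,\nu(du)$, with $\nu$ of total variation at most two, satisfies
$$\|q\|_\infty\le Cr^2\bigl(\min\{\|q\|_2,\|q\|_n\}+1/\Delta\bigr).\tag{4}$$

Theorem 5.2 of Lei and Rinaldo (2015) states that, if edges are independent with probabilities at most $\Delta/n$ and $\Delta\ge\log n$, then $\|\mathbf A-\mathbb E\mathbf A\|\le C\sqrt\Delta$ with probability at least $1-1/n$. We apply it given the $X_i$. The diagonal of $\mathbf K$ is at most one, so $\|\mathbf A-\mathbf K\|\le C\sqrt\Delta$.

The matrix $\mathbf K$ is positive semidefinite, and by (3) at most $\dim\mathcal V\le d$ of its eigenvalues exceed one. Let $\mathcal P=\mathbf Z\mathbf Z^\dagger$. By Weyl's inequality, $\|\mathbf A(\mathbf I-\mathcal P)\|\le1+\|\mathbf A-\mathbf K\|$. Therefore
$$\|\mathbf K(\mathbf I-\mathcal P)\|\le C\sqrt\Delta .\tag{5}$$

Let $\boldsymbol\omega=(\omega(X_i))_i$ and $a=\mathbf Z^T\boldsymbol\omega/\Delta$. Then $\langle a,T_n(x)\rangle=\boldsymbol\omega^T\mathcal P\boldsymbol\xi/\Delta$ has conditional variance at most $1/\Delta$. Its conditional mean is $\mathcal K\omega(x)+q_1(x)-q_2(x)$, where
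$$q_1=\frac1n\sum_i\omega(X_i)\kappa(\cdot,X_i)-\mathcal K\omega,\qquad q_2=\frac1n\sum_i\bigl((\mathbf I-\mathcal P)\boldsymbol\omega\bigr)_i\,\kappa(\cdot,X_i).$$
Both functions are covered by (4). Since $\mathbb E\|q_1\|_2^2\le1/n$, we have $\|q_1\|_2\le r/\sqrt n$ with probability at least $1-r^{-2}$. By (5),
$$\|q_2\|_n=\frac{\|\mathbf K(\mathbf I-\mathcal P)\boldsymbol\omega\|}{\Delta\sqrt n}\le\frac C{\sqrt\Delta}.$$
Now (4) bounds both functions by $C\tau_n$. None of the events used depends on $d$. ∎

*Proof of Theorem 5.* For $p$ as in Lemma 9, the two lemmas and Chebyshev's inequality give
$$L_{n,d}\le F(yp\le0)+\int_{yp>0}\min\Bigl\{1,\frac{C(2m)^{4m+4}\tau_n^2}{p^2}\Bigr\}\,dF .\tag{6}$$

(a) Using (1) and Theorem 7(b), take $p=\pm\prod_il_i\prod_jp_\ell(l_j',l_j'')$. It has $\|p\|_1\le1$ and degree $O(\ell\log\ell)$. Outside a set of area $O(\ell e^{-\ell})$, all the $|l_i|$ and $|l_j'l_j''|$ are at least $e^{-\ell}$.

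The distinct points among the $z_j$ are a fixed distance apart. So at any $x$ we have $\max\{|l_j'|,|l_j''|\}\ge c$ for all but at most $k$ indices $j$. Outside the exceptional set, Theorem 7(b) therefore gives
$$yp\ge\exp(-kc_*\ell^2-C\ell\log\ell).$$
By (6),
$$L_{n,d}\le C\ell e^{-\ell}+\tau_n^2\exp\bigl(2kc_*\ell^2+C\ell\log^2\ell\bigr).$$
We may assume $\eta<\gamma/\sqrt k$. Take $\ell=(\gamma/\sqrt k-\eta/2)\sqrt{\log\Delta}$. The second term is then at most a negative power of $\Delta$, which proves (a).

(b) Take $p=\pm l_1\cdots l_I$. For every $\delta>0$, (6) is at most $C\delta+C\tau_n^2\delta^{-2I}$, and we choose $\delta=\tau_n^{2/(2I+1)}$. Direct integration in (6) gives $O(\tau_n)$ when $I=1$, and $O(\tau_n\log(1/\tau_n))$ when $p=x_1x_2$.

(c) Off its lines, $y$ is a Boolean function of the half-plane labels of those lines. Estimate each with error $O(\tau_n)$ as in (b), and add the errors. ∎

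## 4 Examples

Our first example is modeled on the simulation in TPP, which uses planar latent positions, the Gaussian kernel, and the label $\operatorname{sign}(x_1x_2)$. Restrict their Gaussian mixture to $\mathcal X$ and take $\rho_n$ as in § 2. The label has order $0$, so linear classification reaches error $\epsilon$ with $\Delta=\epsilon^{-2-o(1)}$.

Now reverse the label on the third quadrant, which gives $y_\wedge$. By Corollary 6, the degree needed for error $\epsilon$ becomes
$$\Delta=\exp\Bigl(\Bigl(\frac{14\,\zeta(3)}{\pi^4}+o(1)\Bigr)\log^2\frac1\epsilon\Bigr).$$
The intersection of two linear classifiers on the same embedding still needs only $\Delta=\epsilon^{-2-o(1)}$. These are asymptotic statements. The leading term $\gamma\sqrt{\log\Delta}$ falls below $\frac12\log\Delta$ only when $\log\Delta>4\gamma^2\approx23$, so it should not be used to predict errors on small graphs.

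Our second example has noisy labels. Suppose $|2\Pr[Y=1\mid X]-1|\ge c$ and the Bayes classifier is a polygonal label $y$. The excess risk of a rule then lies between $c$ and $1$ times its probability of disagreeing with $y(X)$. Hence Corollary 6 holds with $L_{n,d_n}-L^*$ in place of $L_{n,d_n}$.

Finally, the rate can be reached from data. Take $d=\lceil\log^2\Delta\rceil$ and $\lceil\Delta\rceil$ labeled out-of-sample vertices, which are i.i.d. given $\mathcal D_n$. By the Vapnik–Chervonenkis inequality (Devroye et al., 1996), the halfspace with the smallest training error has error at most $L_{n,d}+O_P(\Delta^{-1/2}\log^{3/2}\Delta)$. The added term does not affect the limit in Corollary 6.

## 5 Conclusions

We have determined how fast the linear out-of-sample procedure of TPP can approach the Bayes risk when one class is a polygon. A single corner rules out every polynomial rate. Their extension already attains the optimal constant $\gamma$, so this constant cannot be improved by another linear extension or by selecting the in-sample vertices. A simple nonlinear classifier restores a polynomial rate.

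Three questions remain. For labels of order $k\ge2$ we have only placed the constant between $\gamma/\sqrt k$ and $\gamma$. Our upper bound uses the form of the Gaussian kernel, and we do not know whether every positive analytic universal kernel attains $\gamma$. Lastly, Lemma 8 needs the weights to be independent of the edges of the test vertex, so the corresponding lower bound for in-sample classification is open.

## Appendix A: Proof of Theorem 7(a)

The argument runs as follows. Odd parity forces $f$ to have a complex zero on most tori $\{|z_1|=e^{-s},|z_2|=e^{-t}\}$ with $s+t\le\ell$. By a theorem of Passare and Rullgård, the mean of $\log|f|$ over these tori then has a definite amount of curvature in $(s,t)$. Comparison with an explicit solution of the Monge–Ampère equation shows that this mean must fall to about $-c_*\ell^2$.

For a nonzero polynomial $f$, the *amoeba* $\mathcal A_f$ is the set of $(s,t)\in\mathbb R^2$ for which $f$ has a zero on that torus. The *Ronkin function* $N_f(s,t)$ is the mean of $\log|f|$ over the torus. Since $\log|f|$ is plurisubharmonic, $N_f$ is convex and nonincreasing in each variable.

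For a convex or concave function $G$, the *Monge–Ampère measure* $\mu_G(E)$ is the area of the set of slopes of supporting planes at points of $E$. If $G_j\to G$ locally uniformly, then $\limsup\mu_{G_j}(E)\le\mu_G(E)$ for compact $E$ (Gutiérrez, 2001, § 1.2).

**Theorem 11** (Passare and Rullgård, 2004; see also Mikhalkin and Rullgård, 2001, Corollary 2). *For every nonzero polynomial $f$ in two variables and every Borel set $E$,*
$$\mu_{N_f}(E)\ge\pi^{-2}\,|E\cap\mathcal A_f| .$$

**Lemma 12.** *If $f$ is real and the four values $f(\pm e^{-s},\pm e^{-t})$ have negative product, then $(s,t)\in\mathcal A_f$.*

*Proof.* Suppose $f$ has no zero on the torus. Then the winding number $\nu$ of $\theta\mapsto f(e^{-s+i\theta},z_2)$ is the same for all $z_2$ with $|z_2|=e^{-t}$. For $z_2=\pm e^{-t}$, conjugation symmetry shows that the argument changes by $\pi\nu$ over $0\le\theta\le\pi$. So $f(e^{-s},z_2)f(-e^{-s},z_2)$ has sign $(-1)^\nu$ for both choices of $z_2$, and the product of the four values is positive. ∎

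Let $\mathcal T=\{s,t\ge0,\ s+t\le1\}$. We build the comparison function from a harmonic function by the classical partial Legendre transform.

**Lemma 13.** *There is an upper semicontinuous function $U$ on $\mathcal T$ such that:*

*(i) $U\le0$ where $st=0$, and $U(\frac12,\frac12)=\pi c_*$;*

*(ii) $U$ is smooth in the interior of $\mathcal T$, where $\det\nabla^2U=1$;*

*(iii) if $P=(s,1-s)$ with $0<s<1$, there is a $v\in\{(1,0),(0,1),(1,1)\}$ with $U(P-\delta v)\ge U(P)-o(\delta)$ as $\delta\downarrow0$.*

*Proof.* Let $\omega_j=(j+\frac12)\pi$. For $0\le\alpha\le1$ and $\beta\in\mathbb R$, put
$$H(\alpha,\beta)=\alpha|\beta|+2\sum_{j\ge0}(-1)^j\omega_j^{-3}\sin(\omega_j\alpha)\,e^{-\omega_j|\beta|}.$$
The Fourier series $\alpha=2\sum_j(-1)^j\omega_j^{-2}\sin(\omega_j\alpha)$ shows that $H_\beta\to0$ as $\beta\to0$. So $H$ is $C^1$ on the closed strip. It is harmonic for $\beta\ne0$, and hence on the whole open strip. Also,
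$$H_\alpha(1,\beta)=|\beta|,\qquad H(1,0)=2\sum_j\omega_j^{-3}=\frac{14\,\zeta(3)}{\pi^3}.$$
Summing the arctangent series gives, for $0<\alpha<1$,
$$H_{\beta\beta}=\frac4\pi\operatorname{Im}\arctan\bigl(e^{\pi(i\alpha-|\beta|)/2}\bigr)=\frac1\pi\log\frac{\cosh(\pi\beta/2)+\sin(\pi\alpha/2)}{\cosh(\pi\beta/2)-\sin(\pi\alpha/2)}>0 .$$
Thus $H$ is even and convex in $\beta$. Define
$$U(s,t)=\tfrac12\inf_\beta\{H(s+t,\beta)-\beta(s-t)\}.$$
This is finite, and it is upper semicontinuous as an infimum of continuous functions. Letting $\beta\to\pm\infty$ gives $U\le0$ where $st=0$. On the diagonal, $U(s,s)=\frac12H(2s,0)$. This proves (i).

For (ii), use the coordinates $\alpha=s+t$ and $u=s-t$. In the interior we have $|u|<\alpha$, so the infimum is attained at the unique $\beta$ with $H_\beta=u$. This $\beta$ depends smoothly on $(\alpha,u)$. We get $2U_\alpha=H_\alpha$ and $2U_u=-\beta$, and then
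$$2U_{uu}=-\frac1{H_{\beta\beta}},\qquad2U_{\alpha u}=\frac{H_{\alpha\beta}}{H_{\beta\beta}},\qquad2U_{\alpha\alpha}=H_{\alpha\alpha}-\frac{H_{\alpha\beta}^2}{H_{\beta\beta}} .$$
The Hessian determinant in $(s,t)$ is $4(U_{\alpha\alpha}U_{uu}-U_{\alpha u}^2)=-H_{\alpha\alpha}/H_{\beta\beta}=1$.

For (iii), write $t=1-s$. If $s=t$, take $v=(1,1)$ and use $H_\alpha(1,0)=0$. If $s>t$, take $v=(1,0)$. For small $\delta$, the minimizer $\beta_\delta$ at $(s-\delta,t)$ is nonnegative. It is bounded, because the function being minimized is at least $2t|\beta|-C$. Since $H_\alpha(1,\beta_\delta)=\beta_\delta$,
$$2U(s-\delta,t)=H(1,\beta_\delta)-\delta\beta_\delta-\beta_\delta(s-t-\delta)+o(\delta)\ge2U(s,t)+o(\delta).$$
The case $s<t$ is symmetric. ∎

**Lemma 14.** *Let $G\ge0$ be concave on $(0,\infty)^2$ and nondecreasing in each variable. If $\mu_G(E)\ge|E|$ for all compact $E$ in the interior of $\mathcal T$, then $G(\frac12,\frac12)\ge\pi c_*$.*

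*Proof.* Suppose not. Then for some $0<\theta<1$ and $\eta>0$, the function $\Psi=\theta U-\eta(s+t)-G$ is positive at $(\frac12,\frac12)$. For $\lambda>0$, the set $\{\theta U\ge\lambda\}$ is compact and avoids the axes, by Lemma 13(i). So $\{\Psi\ge\lambda\}$ is compact, and $\Psi$ attains its maximum.

No maximizer lies on the hypotenuse, because there Lemma 13(iii) and the monotonicity of $G$ give $\Psi(P-\delta v)\ge\Psi(P)+\eta\delta-o(\delta)$. Hence, for $\lambda$ slightly below the maximum, $\Omega=\{\Psi>\lambda\}$ is a nonempty open set whose closure lies in the interior of $\mathcal T$.

The smooth function $\phi=\theta U-\eta(s+t)-\lambda$ exceeds $G$ on $\Omega$ and equals $G$ on $\partial\Omega$. Let $g$ be the slope of a supporting plane of $G$ at $P\in\Omega$. For $P'\in\partial\Omega$,
$$\phi(P')-\langle g,P'\rangle=G(P')-\langle g,P'\rangle\le G(P)-\langle g,P\rangle<\phi(P)-\langle g,P\rangle .$$
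So $\phi-\langle g,\cdot\rangle$ has a maximum inside $\Omega$, and $g\in\nabla\phi(\Omega)$. It follows that
$$|\Omega|\le\mu_G(\Omega)\le|\nabla\phi(\Omega)|\le\int_\Omega|\det\nabla^2\phi|=\theta^2|\Omega|,$$
which is impossible. ∎

*Proof of Theorem 7(a).* Suppose that $f_j$ satisfies the hypothesis with $\ell_j\to\infty$ and $M_j\le c'\ell_j^2$. We must show that $c'\ge c_*$. Put
$$G_j(s,t)=-\pi\ell_j^{-2}N_{f_j}(\ell_js,\ell_jt).$$
On $[0,\infty)^2$ this function is nonnegative, concave, and nondecreasing in each variable.

Let $E_j$ be the set of $(s,t)\in\ell_j\mathcal T$ such that $yf_j<e^{-M_j}$ at one of the four points $(\pm e^{-s},\pm e^{-t})$. Since $ds\,dt=e^{s+t}dx\le e^{\ell_j}dx$, we have $|E_j|\le1$. By odd parity and Lemma 12, the amoeba contains all of $\ell_j\mathcal T$ outside $E_j$ and the strip $|s-t|\le J$. The omitted area is $O(\ell_j)$. Theorem 11 gives, for Borel $E\subset\mathcal T$,
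$$\mu_{G_j}(E)=\pi^2\ell_j^{-2}\mu_{N_{f_j}}(\ell_jE)\ge|E|-O(1/\ell_j).\tag{7}$$

Fix $0<\alpha<\frac12$. For large $j$, the square $[\alpha\ell_j+\sqrt{\ell_j},\,\ell_j/2]^2$ has area greater than one, so it contains a point $(s,t)\notin E_j$. At $x=(e^{-s},e^{-t})$ we have $\log|f_j(x)|\ge-M_j$.

Bound $\log|f_j(x)|$ by its Poisson integral over the torus with both radii $e^{-\alpha\ell_j}$. On this torus $\log|f_j|\le0$, and each of the two Poisson kernels is at least $\tanh(\sqrt{\ell_j}/2)$. So
$$-M_j\le\tanh^2(\sqrt{\ell_j}/2)\,N_{f_j}(\alpha\ell_j,\alpha\ell_j),$$
and therefore
$$\limsup_jG_j(\alpha,\alpha)\le\pi c'.\tag{8}$$

Concavity and nonnegativity give $G_j(r,r)\le(r/\alpha)G_j(\alpha,\alpha)$ for $r\ge\alpha$. With monotonicity, this shows that the $G_j$ are locally uniformly bounded. A subsequence thus converges locally uniformly on $(0,\infty)^2$ to some $G$. By (7), $G$ satisfies the hypotheses of Lemma 14. Letting $\alpha\uparrow\frac12$ in (8) gives
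$$\pi c_*\le G(\tfrac12,\tfrac12)\le\pi c'.\qquad∎$$

## Appendix B: Proof of Theorem 7(b)

The curves that make Theorem 11 an equality are the Harnack curves (Mikhalkin and Rullgård, 2001), and those of genus zero are parametrized by rational functions with real zeros and poles (Kenyon and Okounkov, 2006). This suggests the following construction, although the proof uses neither fact. We take the equation of the curve $v\mapsto(B(v),B(1/v))$, where $B$ is a product with geometrically spaced zeros, as in Newman (1964). We show that it has the required signs, and then average it to remove its remaining real zeros.

Let $0<h\le1/e$, $m=2\lceil h^{-1}\log(1/h)\rceil$, and $R=mh/2\ge\log(1/h)$. For $1\le j\le m$, let $\theta_j=(j-\frac12)h$ and $r_j=e^{-\theta_j}$. Define
$$P=\prod_j(v-r_j),\quad Q=\prod_j(v+r_j),\quad\tilde P=\prod_j(1-r_jv),\quad\tilde Q=\prod_j(1+r_jv).$$
Put $B=P/Q$ and $\tilde B=\tilde P/\tilde Q$, so that $\tilde B(v)=B(1/v)$. Finally, let
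$$\Pi_\pm=\prod_{i,j}(1\pm r_ir_j),\qquad\epsilon_h=e^{11}h^{-2}e^{-\pi^2/(2h)} .$$

**Lemma 15.** *(i) $|B(v)\tilde B(v)|\le\epsilon_h$ for $e^{-R}\le v\le e^R$.*

*(ii) $\tilde B(v)\ge e^{-3}$ for $0<v\le e^{-R}$, and $B(v)\ge e^{-3}$ for $v\ge e^R$.*

*(iii) $\Pi_-/\Pi_+\ge\exp(-7\zeta(3)/(4h^2))$.*

*Proof.* The function $\psi(\theta)=\log\coth(\theta/2)=2\sum_{i\text{ odd}}e^{-i\theta}/i$ is positive, decreasing, and convex on $(0,\infty)$. From the series, and from $\coth(\theta/2)\le3/\theta$ for $\theta\le1$,
$$\int_0^\infty\psi=\frac{\pi^2}4,\qquad\int_0^\infty\theta\psi=\frac{7\zeta(3)}4,\qquad\int_R^\infty\psi\le3h,\qquad\int_0^h\psi\le h\Bigl(1+\log\frac3h\Bigr).$$

Let $v=e^{-\theta}$. Then $-\log|B\tilde B|$ is the sum of $\psi(|\theta-\theta'|)$ over the nodes $\theta'=\pm\theta_j$, which form a progression with step $h$. At a node, (i) is trivial. For any other $|\theta|\le R$ there are at least $m/2$ nodes on each side of $\theta$, and the $i$-th on each side is within distance $ih$. The sum is thus at least $\frac2h\int_h^R\psi\ge-\log\epsilon_h$. This proves (i).

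For $\theta\ge R$ we have $\tilde B(v)>0$. By convexity,
$$-\log\tilde B(v)=\sum_j\psi(\theta+\theta_j)\le\frac1h\int_R^\infty\psi\le3 .$$
This proves (ii). Convexity on the squares of side $h$ centered at $(\theta_i,\theta_j)$ gives
$$\log\frac{\Pi_+}{\Pi_-}=\sum_{i,j}\psi(\theta_i+\theta_j)\le\frac1{h^2}\int_0^\infty\!\!\int_0^\infty\psi(\theta+\theta')\,d\theta\,d\theta'=\frac{7\zeta(3)}{4h^2},$$
which is (iii). ∎

Let $q(x_1,x_2)$ be the resultant in $v$ of $P-x_1Q$ and $\tilde P-x_2\tilde Q$, both taken with formal degree $m$. It is a real polynomial of degree at most $m$ in each variable. Put $f=-q/(4^m\Pi_+)$.

**Lemma 16.** *(i) $f\in\mathcal B$.*

*(ii) The coefficients of $1$, $x_1^m$, and $x_2^m$ in $f$ have absolute values $4^{-m}\Pi_-/\Pi_+$, $4^{-m}$, and $4^{-m}$.*

*(iii) $y_\wedge f\ge0$ at every real $x$ with $|x_1|,|x_2|<e^{-3}$ and $|x_1x_2|>\epsilon_h$.*

*Proof.* For complex $x_1$ with $|x_1|<1$, write $P-x_1Q=(1-x_1)\prod_i(v-v_i)$. Then $B(v_i)=x_1$. Since $|B|\ge1$ on the closed left half-plane, $\operatorname{Re}v_i>0$, and so $|\tilde B(v_i)|<1$. The product formula for the resultant gives
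$$q=(1-x_1)^m\prod_i\bigl(\tilde P(v_i)-x_2\tilde Q(v_i)\bigr)=S(x_1)\prod_i\bigl(\tilde B(v_i)-x_2\bigr),\tag{9}$$
where $S(x_1)=\prod_j\bigl[(1-x_1)\prod_i(1+r_jv_i)\bigr]$. Evaluating $P-x_1Q$ at $v=-1/r_j$ shows that
$$S(x_1)=\prod_j\Bigl[\prod_i(1+r_ir_j)-x_1\prod_i(1-r_ir_j)\Bigr].$$
Thus $|S|\le2^m\Pi_+$, which with (9) proves (i). Also, $S>0$ on $(-1,1)$.

We have $q(0,x_2)=\prod_i(\tilde P(r_i)-x_2\tilde Q(r_i))$. Its constant term is $\Pi_-$ and its leading coefficient is $\pm\Pi_+$. The resultant is homogeneous of degree $m$ in its first argument, so the coefficient of $x_1^m$ in $q(x_1,0)$ is
$$\pm\operatorname{Res}(Q,\tilde P)=\pm\prod_i\tilde P(-r_i)=\pm\Pi_+ .$$
This proves (ii).

For (iii), we examine the factors $\tilde B(v_i)-x_2$ in (9) using Lemma 15.

- Nonreal roots come in conjugate pairs, and each pair contributes a nonnegative product.
- A root in $(0,e^{-R}]$ contributes a positive factor.
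- There is no root in $[e^R,\infty)$.
- A root in $(e^{-R},e^R)$ has $|\tilde B(v_i)|\le\epsilon_h/|x_1|<|x_2|$, so its factor has the sign of $-x_2$.

Let $\nu$ be the number of roots of the last kind, with multiplicity. We have $B(e^R)>x_1$ and $|B(e^{-R})|\le e^3\epsilon_h<|x_1|$. So $\nu$ is odd exactly when $x_1>0$. Therefore $q\le0$ if $x_1,x_2>0$, and $q\ge0$ in the other three quadrants. ∎

*Proof of Theorem 7(b).* Take $h=\pi^2/(2\ell+6\log\ell)$. Then
$$m=O(\ell\log\ell),\qquad\epsilon_h=O(e^{-\ell}/\ell),\qquad\frac{7\zeta(3)}{4h^2}=c_*\ell^2+O(\ell\log\ell).\tag{10}$$
Define
$$p_\ell(x)=\int_{[1/2,1]^2}f(e^{-4}\alpha_1x_1,\,e^{-4}\alpha_2x_2)\,d\alpha .$$
By Cauchy's estimates, every coefficient of $f$ has modulus at most one. Hence $\|p_\ell\|_1\le\frac14(1-e^{-4})^{-2}\le1$.

Let $x\in\mathcal X$ with $|x_1x_2|\ge e^{-\ell}$. For large $\ell$ we have $e^{-\ell}>4e^8\epsilon_h$, so Lemma 16(iii) applies throughout the integral. Thus $y_\wedge(x)p_\ell(x)$ equals the $L^1([\frac12,1]^2)$ norm of the integrand.

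The integrand is a polynomial in $\alpha$ of degree at most $m$ in each variable. Each coefficient of such a polynomial has modulus at most $C^m$ times this norm. To see this, expand it in the Legendre polynomials of $[\frac12,1]$, which are bounded by one on that interval and have coefficients of modulus at most $C^m$.

Apply this to the coefficients of $1$, $\alpha_1^m$, and $\alpha_2^m$. By Lemma 16(ii),
$$y_\wedge(x)p_\ell(x)\ge C^{-m}\max\{\Pi_-/\Pi_+,\,|x_1|^m,\,|x_2|^m\}.$$
Lemma 15(iii) and (10) complete the proof. ∎

## References

R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *Journal of Computer and System Sciences*, 50, 1995.

M. Bun and M. Juvekar. UPP$^{\mathrm{cc}}$ is not closed under intersection. arXiv:2610.37634, 2026.

M. Bun, N. S. Mande, and J. Thaler. Sign-rank can increase under intersection. arXiv:1903.00544, 2019.

L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

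C. E. Gutiérrez. *The Monge–Ampère Equation*. Birkhäuser, 2001.

P. D. Hoff, A. E. Raftery, and M. S. Handcock. Latent space approaches to social network analysis. *Journal of the American Statistical Association*, 97, 2002.

R. Kenyon and A. Okounkov. Planar dimers and Harnack curves. *Duke Mathematical Journal*, 131, 2006.

A. R. Klivans and R. A. Servedio. Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences*, 74, 2008.

J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Annals of Statistics*, 43, 2015.

K. Levin, F. Roosta-Khorasani, M. W. Mahoney, and C. E. Priebe. Out-of-sample extension of graph adjacency spectral embedding. arXiv:1802.06307, 2018.

K. Levin, F. Roosta, M. Tang, M. W. Mahoney, and C. E. Priebe. Limit theorems for out-of-sample extensions of the adjacency and Laplacian spectral embeddings. *Journal of Machine Learning Research*, 22, 2021.

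G. Mikhalkin and H. Rullgård. Amoebas of maximal area. *International Mathematics Research Notices*, 2001. Numbering as in arXiv:math/0010087.

M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

D. J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 11, 1964.

M. Passare and H. Rullgård. Amoebas, Monge–Ampère measures, and triangulations of the Newton polytope. *Duke Mathematical Journal*, 121, 2004.

R. A. Servedio. Every linear threshold function has a low-weight approximator. *Computational Complexity*, 16, 2007.

A. A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM Journal on Computing*, 42, 2013.

M. Tang and J. Cape. Eigenvector fluctuations and limit results for random graphs with infinite rank kernels. arXiv:2501.15725, 2025.

M. Tang, Y. Park, and C. E. Priebe. Out-of-sample extension for latent position graphs. arXiv:1305.4893, 2013.

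M. Tang, D. L. Sussman, and C. E. Priebe. Universally consistent vertex classification for latent positions graphs. *Annals of Statistics*, 41, 2013.

H. Yan and K. Levin. Minimax rates for latent position estimation in the generalized random dot product graph. arXiv:2307.01942, 2023.
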